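# Sparse Recovery without Spurious Minima from $O(k)$ Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type I and Type II estimators for the sparse linear model both minimize a concave function of the coefficient magnitudes. Wipf and Wu showed that non-separable Type II reweighting can succeed on coherent dictionaries where $\ell_1$ minimization fails, and suggested that such penalties may imitate the $\ell_0$ norm with far fewer local minima. We determine how far this idea can go in the noiseless case. For any number of columns $m$, we give an explicit dictionary with $n=O(k)$ rows and an explicit concave penalty for which every $k$-sparse vector is the only local minimum consistent with its measurements. Reweighted $\ell_1$ minimization finds this vector from any feasible start in $O(kmn)$ iterations, whatever its signs, magnitudes and support. Two lower bounds explain the form of the example. On every dictionary, Type I and Type II penalties with a concave factorial hyperprior term need $n=\Omega(k\log(m/k))$ for the same property. Moreover, a homogeneous penalty that never rises along the segment to the sparse solution needs $n\log n=\Omega(k\log(m/k))$.

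## 1 Introduction

Consider the noiseless sparse linear model
$$y=\Phi x_0,\tag{1}$$
in which $\Phi\in\mathbb R^{n\times m}$ has columns $\phi_1,\dots,\phi_m$, $m>n$, and $x_0$ has at most $k$ nonzero entries. A vector $x$ is *feasible* if $\Phi x=y$. The usual estimate of $x_0$ minimizes a penalty $g$ over the feasible set.

The dual-space framework of [17, 18] writes the standard Bayesian penalties as
$$g(x)=\inf_{\gamma\succ0}\ \sum_j\frac{x_j^2}{\gamma_j}+F(\gamma),\tag{2}$$
where $\gamma$ is a vector of variances. MAP estimation (Type I) and empirical Bayes (Type II) correspond to
$$F_{(I)}(\gamma)=\sum_jf(\gamma_j),\qquad F_{(II)}(\gamma)=\log\left|\lambda I+\Phi\,\mathrm{diag}[\gamma]\,\Phi^T\right|+\sum_jf(\gamma_j).\tag{3}$$
Here $f$ encodes a factorial hyperprior, and for Type I it also absorbs a term $\log\gamma_j$. When $F$ is concave and non-decreasing, $g$ is concave and non-decreasing in $|x|=[|x_1|,\dots,|x_m|]^T$, so it can be locally minimized by reweighted $\ell_1$ minimization.

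The Type II penalty is non-separable and depends on $\Phi$. Wipf and Wu [18] exploit this to prove exact recovery by Type II-inspired reweighting on dictionaries made of tight clusters. They require that $\ell_1$ minimization succeed on the cluster centers, that the active clusters hold at most $n$ columns, and that the coefficients in an active cluster not sum to zero. They leave open whether their weights are the best ones. In discussing classification, they also propose the reduction of local minima as a research direction.

We ask what the best penalty of this kind can achieve. Unique identification needs $n\ge2k$, whereas $\ell_1$ minimization needs $n$ of order $k\log(m/k)$. Can a concave function of the magnitudes remove the logarithm without acquiring spurious local minima?

Section 2 shows that the factorial models (3) cannot. Section 3 contains the main result: coupling the scales of neighboring coefficients removes the dependence on $m$ altogether. Section 4 shows that, for homogeneous penalties, this cannot be explained by descent straight toward $x_0$. Proofs appear in the supplementary material. Logarithms are natural, and $[m]=\{1,\dots,m\}$.

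## 2 Limits of Factorial Hyperpriors

We allow penalties to take the value $-\infty$, as the noiseless Type II penalty does.

**Definition 1.** *Benign pair:* The pair $(\Phi,g)$ is *benign of order $k$* if, for every $k$-sparse $x_0$, the vector $x_0$ minimizes $g$ on $\{x:\Phi x=\Phi x_0\}$ and $g$ has no other local minimizer on this set.

Some restriction on $g$ is needed, since the distance from $x$ to the output of a decoder applied to $\Phi x$ would qualify trivially. We impose the one from [18, Section 2]: $g$ must be concave and non-decreasing in $|x|$. In particular, $g$ sees neither $y$ nor the signs of $x$.

**Theorem 1.** *Let $\Phi$ be any dictionary with $m>n$. Let $g$ be given by (2) and either function in (3), with $\lambda>0$ and $f$ concave and non-decreasing on $(0,\infty)$. If $(\Phi,g)$ is benign of order $2k$, then*
$$n\ge\frac{k}{\log9}\,\log\frac m{4k}.$$

This follows from the known bound for $\ell_1$ minimization [7, 11]. A penalty with finite slope at zero acts as a weighted $\ell_1$ norm on small signals, and an infinite slope creates local minima. Taking $\lambda=0$ and $f=0$ in Type II does not help. That penalty is $-\infty$ whenever $\|x\|_0<n$, and splitting two entries off a minimal null vector shows that it is never benign of order 2.

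Earlier guarantees for nonconvex penalties are of a different kind. The *global* minimizer of an $\ell_p$ penalty is correct with $O(k)$ measurements when $p$ is small [3]. Guarantees for non-separable penalties in [1, 15] likewise assume that the optimization succeeds, and [1] exhibits many poor local minima for the trimmed Lasso. The results on stationary points in [12] and on global convergence of reweighting in [9] assume restricted isometry or null space properties, which carry the logarithmic factor. Reweighting improves recovery thresholds for certain random signals [8]. Type II has a unique minimum when the nonzero magnitudes are sufficiently different from one another [17], and [16] gives related results for structured dictionaries. We know of no earlier concave penalty that is benign with $n=o(k\log(m/k))$ for $k\ge2$.

## 3 Maximally Sparse Estimation with Coupled Scales

***The dictionary.*** Take
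$$\phi_j=[1,t_j,\dots,t_j^{n-1}]^T,\qquad t_j=e^j,\qquad j\in[m].\tag{4}$$
Any $n$ columns are linearly independent. Scaling rows leaves the feasible set unchanged, and scaling columns only changes the units of $x$. Thus (4) is equivalent to the Gaussian kernel dictionary with entries $\exp[-(r-j)^2/2]$, $0\le r<n$, and its columns may be normalized. The coherence tends to one as $m\to\infty$ with $n$ fixed.

***The penalty.*** We start from the log-sum penalty of [2] and give each coefficient its own scale $e^{-\theta_j}$. For $\theta\in\mathbb R^m$, define slopes and curvatures by
$$s_0=-1,\qquad s_j=\theta_{j+1}-\theta_j\quad(1\le j<m),\qquad s_m=n,\qquad \rho_j=s_j-s_{j-1}.$$
Then $\sum_j\rho_j=n+1$. Let $\Theta=\{\theta:\rho_j\le1\text{ for all }j\in[m]\}$, which is nonempty because $m\ge n+1$.

**Definition 2.** *Coupled-scale penalty:*
$$g_*(x)=\inf_{\theta\in\Theta}\ \ 4\sum_{j=1}^m\log\left(1+e^{\theta_j}|x_j|\right)+\frac12\sum_{j=1}^{m-1}(\theta_{j+1}-\theta_j)^2-\theta_1-n\theta_m.\tag{5}$$

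The penalty does not depend on $k$. It is an infimum of concave non-decreasing functions of $|x|$, so it is itself concave and non-decreasing in $|x|$.

It also has the dual-space form (2). Write each logarithm as the minimum of its tangents in $|x_j|$, and use $w|x_j|=\inf_{\gamma_j>0}(x_j^2/\gamma_j+w^2\gamma_j/4)$. The resulting $F$ is an infimum of non-decreasing affine functions of $\gamma$. Hence $g_*$ meets the concavity requirement of [18], with a non-factorial hyperprior.

The quadratic term in (5) is a random-walk prior on the log-scales. Neighboring hyperparameters have been coupled before to model block sparsity [6]. Here the coupling models the *error* $x-x_0$. Indeed, a null vector of (4) with $n+1$ nonzero entries has magnitudes within a factor 4 of $e^{-\theta_j}$ on its support, for some $\theta$ whose curvature $\rho$ is the indicator of that support. The constraint $\rho_j\le1$ is borrowed from constrained equilibrium problems for discrete orthogonal polynomials [14].

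***The algorithm.*** If $4\|x\|_0>n+1$, then (5) is a convex program with a unique solution $\theta(x)$. Reweighted $\ell_1$ minimization for $g_*$ repeats
$$w_j\leftarrow\frac4{|x_j|+e^{-\theta_j(x)}},\qquad x\leftarrow\arg\min_{x':\,\Phi x'=y}\ \sum_jw_j|x'_j|.\tag{6}$$
We take any optimal solution with at most $n$ nonzero entries, such as a basic solution of the linear program. We stop when $4\|x\|_0\le n+1$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for the dictionary (4) whenever $k\ge1$, $n\ge Ck$ and $m>n$.*

*(a) The pair $(\Phi,g_*)$ is benign of order $k$.*

*(b) For every $k$-sparse $x_0$ and every feasible starting point, iteration (6) stops at $x_0$ after $O(kmn)$ steps, with an absolute implied constant.*

The number of measurements is optimal up to the constant. In contrast with the clustered recovery theorem of [18], coefficients on nearly parallel columns may cancel arbitrarily, and no success of $\ell_1$ minimization is assumed. The iteration count does not depend on the dynamic range of $x_0$. By Theorem 1, the advantage over factorial Type I and Type II models grows without bound as $m/k\to\infty$, even if those models may choose their own dictionary.

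Theorem 2 rests on the following estimate. The weights computed at any wrong basic solution admit a much cheaper representation of $y$.

**Theorem 3.** *For the dictionary (4), let $m>n\ge4k\ge4$ and let $x_0$ be $k$-sparse. Let $x\ne x_0$ be feasible with $\|x\|_0\le n$, and let $w$ be its weights in (6). Then*
$$\sum_jw_j|x_j|=n+1,\qquad\text{whereas}\qquad\min_{x':\,\Phi x'=y}\ \sum_jw_j|x'_j|\le C_0k$$
*for an absolute constant $C_0$.*

The proof compares an envelope of $x-x_0$ with the learned scales. The optimality conditions of (5) show that the peaks of their ratio contain only $O(k)$ nonzero error entries. An interpolation argument then bounds the contribution of each peak to the dual linear program, however high the peak is.

Recovery from $2k$ Vandermonde measurements is classical by Prony's algebraic method [13], and $2k+1$ suffice for linear programming when $x_0\ge0$ [5]. The new content of Theorem 2 is that a single concave function of the magnitudes has no spurious minima for any signed sparse vector.

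The theorem concerns exact data and exact arithmetic, and we do not propose it as a numerical method. We have not optimized the constants: the proof gives $C_0=3\cdot10^8$ and $C=2C_0$. Some instability is unavoidable, since any decoder whose $\ell_1$ error is within a fixed multiple of the best $k$-term error needs $n=\Omega(k\log(m/k))$ [4, 7].

## 4 Descent along Straight Lines

A convex penalty that recovers $x_0$ never increases along a feasible segment ending at $x_0$. One might try to prove a nonconvex penalty benign by establishing the same property. For homogeneous penalties, this saves at most a factor $\log n$ over $\ell_1$ minimization, even without concavity.

**Theorem 4.** *Let $\Phi$ be any dictionary with $m>2n$. Let $G:\mathbb R^m\to[0,\infty)$ be a non-decreasing function of $|x|$ that is positive on nonzero null vectors of $\Phi$ and satisfies $G(ax)=aG(x)$ for $a\ge0$. Suppose that*
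$$G((1-t)x+tx_0)\le G(x)$$
*whenever $x_0$ is $2k$-sparse, $\Phi x=\Phi x_0$ and $0\le t\le1$. Then*
$$k\log\frac{m-2n}k\le n\log(10^4n^3).$$

Shifting $\theta$ in (5) gives $g_*(ax)=g_*(x)+(n+1)\log a$ for $a>0$. So $G=\exp[g_*/(n+1)]$ meets every hypothesis except possibly the segment inequality. For large $m$ that inequality must fail. Thus $g_*$ has barriers on some straight paths to $x_0$, and iteration (6) goes around them.

## 5 Conclusion

Dictionary-dependent concave penalties can have no spurious local minima with the optimal order of measurements, uniformly over sparse signals. The factorial Type I and Type II models of Theorem 1 cannot do this, and neither can homogeneous penalties that descend along straight lines. It remains open whether $2k$ measurements suffice, and whether a comparable penalty exists for Fourier or Gaussian random dictionaries.

---

# Supplementary Material

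## A Proof of Theorem 1

We use [7, Lemma 2.4] with $p=1$. It states that if $n<m$, $k<m/2$, and every $2k$-sparse vector is a minimizer of the $\ell_1$ norm among vectors with the same image, then $n\ge k\log(m/(4k))/\log9$.

We may assume $m>4k$. A benign pair has no zero column, and its penalty is not constant.

*Finite slope.* Suppose $f'(0+)<\infty$. Then $F(\gamma)=F(0)+a^T\gamma+o(\|\gamma\|)$. Here $a_j=f'(0+)$ for Type I and $a_j=f'(0+)+\|\phi_j\|_2^2/\lambda$ for Type II. All $a_j$ are positive.

By concavity and monotonicity, for each $\varepsilon\in(0,1)$ there is $\delta>0$ with
$$(1-\varepsilon)\min(a^T\gamma,\delta)\le F(\gamma)-F(0)\le a^T\gamma .$$
Substitution in (2) gives
$$g(tx)=F(0)+2t\sum_j\sqrt{a_j}\,|x_j|+o(t)\qquad(t\downarrow0).$$
For every $2k$-sparse $x_0$ and feasible $x$ we have $g(tx_0)\le g(tx)$. Hence $x_0$ minimizes this weighted $\ell_1$ norm. Rescale the columns and apply the cited lemma.

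*Infinite slope.* Suppose $f'(0+)=\infty$. Take a nonzero null vector $h$ of minimal support and an index $i$ in that support. Obtain $x$ by setting $h_i$ to zero, and put $x_0=x-h$. Then $x_0$ is 1-sparse, $x\ne x_0$ is feasible, and the columns indexed by $T=\operatorname{supp}x$ are independent. We show that $x$ is a local minimizer, a contradiction.

If $f(0+)=-\infty$, then $g(x)=-\infty$ and we are done. Otherwise, monotonicity of the log-determinant gives
$$g(x')\ge g(x'_T)+\sum_{j\notin T}g_0(|x'_j|),\qquad g_0(t)=\inf_{\gamma>0}\left[\frac{t^2}\gamma+f(\gamma)-f(0+)\right].$$
For each $L$ there is $\delta>0$ with $f(\gamma)-f(0+)\ge L\min(\gamma,\delta)$. Thus $g_0(t)/t\to\infty$ as $t\downarrow0$.

On vectors supported in $T$, the function $g$ is finite and concave near $x$, hence Lipschitz there. Feasibility and independence give $\|x'_T-x\|_1=O(\|x'_{T^c}\|_1)$. Therefore $g(x')\ge g(x)$ for all feasible $x'$ near $x$. ∎

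## B Three Lemmas

In Sections B–D, $\Phi$ is the dictionary (4). Intervals consist of integers. We write $\rho(I)=\sum_{j\in I}\rho_j$, and similarly for other sequences. We will use the numerical bounds
$$\prod_{i\in\mathbb Z\setminus\{0\}}(1-e^{-|i|})>\frac14,\qquad\prod_{i\in\mathbb Z}(1+e^{-|i|})<6.\tag{7}$$
The two products are $0.254\ldots$ and $5.63\ldots$.

### B.1 The learned scales

**Lemma 1.** *If $4\|x\|_0<n+1$, then $g_*(x)=-\infty$. If $4\|x\|_0>n+1$, then (5) has a unique minimizer $\theta$. In that case, with $w$ as in (6) and $\mu_j=w_j|x_j|\in[0,4)$:*

*(i) $g_*(x')\le g_*(x)+\sum_jw_j(|x'_j|-|x_j|)$ for all $x'$, strictly if $|x'|\ne|x|$;*

*(ii) $\sum_j\mu_j=n+1$, and $0\le\rho_j\le1$ for all $j$;*

*(iii) $\mu(I)\le2\rho(I)$ if $I=[m]$, or if $I\subset[m]$ is an interval containing some $j$ with $\rho_j<1$.*

*Proof.* On $\Theta$ we have
$$n-m+j\le s_j\le j-1,\tag{8}$$
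so $\Theta$ is compact modulo constant vectors. Adding $\tau$ to every $\theta_j$ changes the non-logarithmic part of (5) by $-(n+1)\tau$. The objective therefore tends to $+\infty$ as $\tau\to-\infty$, and equals $(4\|x\|_0-n-1)\tau+O(1)$ as $\tau\to+\infty$. This proves the first assertion and the existence of a minimizer.

The quadratic term is strictly convex modulo constants, and the logarithmic sum is strictly convex along constants. This gives uniqueness. Part (i) follows by using the same $\theta$ for $x'$, together with strict concavity of the logarithm.

The derivative of the objective in $\theta_j$ is $\mu_j-\rho_j$, including at $j=1$ and $j=m$. The constraints are affine, so there are multipliers $v_j\ge0$ with
$$\rho_j=\mu_j+v_{j-1}-2v_j+v_{j+1},\qquad v_j(1-\rho_j)=0,\tag{9}$$
where $v_0=v_1$ and $v_{m+1}=v_m$. These are the equations of a divisible sandpile [10] on a path. Summing them gives $\sum_j\mu_j=n+1$. If $\rho_j<1$, then $v_j=0$, and hence $\rho_j\ge\mu_j\ge0$. This proves (ii), and also (iii) for $I=[m]$.

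For the remaining case put $\delta_j=v_j-v_{j-1}$. Then $\delta_1=0$, and (9) gives $\delta_j\ge\delta_{j+1}-1$. Write $I=[a,b]$, and let $a+L$ be the first index in $I$ with $\rho_{a+L}<1$. Since $v_{a+L}=0$, we have $\delta_{a+L+1}\ge0$. Therefore
$$v_a=-\sum_{j=a+1}^{a+L}\delta_j\le\frac{L(L+1)}2 .$$

Suppose $\delta_a>L$. Then $\delta_{a-i}>L-i\ge0$ successively for $i=0,\dots,L$. Since $\delta_1=0$, this sequence of indices never reaches 1. It follows that $v_a\ge\sum_{i=0}^L\delta_{a-i}>L(L+1)/2$, a contradiction. Hence $v_a-v_{a-1}\le L$.

Symmetrically, $v_b-v_{b+1}\le L'$, where $b-L'$ is the last index in $I$ with curvature below 1. The first $L$ and last $L'$ indices of $I$ are distinct and have curvature 1, so $L+L'\le\rho(I)$. Summing (9) over $I$ gives
$$\mu(I)=\rho(I)+(v_a-v_{a-1})+(v_b-v_{b+1})\le2\rho(I).\qquad∎$$

### B.2 Dual polynomials

For $q(z)=\sum_r\nu_rz^r$, define $\|q\|_{(j)}=\sum_r|\nu_r|t_j^r$. This norm is submultiplicative. Set $\rho_i=0$ for integers $i\notin[m]$.

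**Lemma 2.** *Let $\theta\in\Theta$ have $\rho\ge0$. Let $\deg q<n$ and $|q(t_i)|\le4e^{\theta_i}$ for all $i\in[m]$. Suppose that $j\in[m]$ and an integer $d\ge1$ satisfy*
$$\sum_{i=j+1}^{j+d}(1-\rho_i)\ge\frac1d\qquad\text{or}\qquad\sum_{i=j-d}^{j-1}(1-\rho_i)\ge\frac1d.\tag{10}$$
*Then $\|q\|_{(j)}\le1400\,d\,e^{\theta_j}$.*

*Proof.* We interpolate on $B=[j-\alpha+1,\ j+n-\alpha]$. The integer $\alpha$ will satisfy
$$\max(0,n-m+j)\le\alpha\le\min(n,j),\tag{11}$$
so that $B\subset[m]$. Lagrange's formula and (7) give
$$\|q\|_{(j)}\le\sum_{l\in B}4e^{\theta_l}\prod_{i\in B\setminus\{l\}}\frac{t_j+t_i}{|t_l-t_i|}\le96\,e^{\theta_j}\sum_{l\in B}e^{\chi(l)},\tag{12}$$
where
$$\chi(l)=\theta_l-\theta_j-\sum_{i\in B}\left[\max(i,l)-\max(i,j)\right]-(j-l)_+ .$$

Put $\sigma_l=s_l-(l-j)$. Since $\sigma_{l-1}-\sigma_l=1-\rho_l$, this sequence is non-increasing. We have $\chi(j)=0$, and the steps away from $j$ that land in $B$ satisfy
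$$\chi(l+1)-\chi(l)=\sigma_l-\alpha\quad(l\ge j),\qquad\chi(l)-\chi(l+1)=\alpha-1-\sigma_l\quad(l<j).$$
Let $\eta=1/(2d)$.

Under the first condition in (10), take $\alpha=\max(0,\lceil s_j-\eta\rceil)$. Then (11) follows from (8) and $s_j\le n$. Each rightward step changes $\chi$ by at most $\eta$. For $l\ge j+d$ we have $\sigma_l\le s_j-2\eta$, so each rightward step after the first $d$ changes it by at most $-\eta$. Leftward steps occur only if $\alpha\ge1$, and then each changes $\chi$ by at most $\alpha-1-s_j<-\eta$.

Under the second condition, take $\alpha=\min(n,\lfloor\sigma_{j-1}+1+\eta\rfloor)$. Then (11) follows from $\max(-1,n-m+j)\le s_j\le\sigma_{j-1}\le j-1$. Each leftward step changes $\chi$ by at most $\eta$. For $l\le j-1-d$ we have $\sigma_l\ge\sigma_{j-1}+2\eta$, so each leftward step after the first $d$ changes it by at most $-\eta$. Rightward steps occur only if $\alpha<n$, and then each changes $\chi$ by at most $\sigma_{j-1}-\alpha<-\eta$.

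In both cases $\chi(l)\le1-\eta|l-j|$ on $B$. The last sum in (12) is thus at most $e(1+2/\eta)\le14d$. ∎

### B.3 An envelope for the error

**Lemma 3.** *Let $h\ne0$ be a null vector with support $A$, where $|A|\le n+k$. There exist real numbers $\beta_1,\dots,\beta_m$, numbers $0\le\xi_0\le\dots\le\xi_m\le|A|-n-1$, and a set $X$ with $|X|\le2k$, such that:*

*(i) $\beta_{l+1}-\beta_l=1+\xi_l-|A\cap[1,l]|$ for $1\le l<m$;*

*(ii) $|h_j|\le4e^{\beta_j}$ for all $j$, and $|h_j|\ge e^{\beta_j-5}$ for $j\in A\setminus X$;*

*(iii) $\left|\sum_{i\le j}q(t_i)h_i\right|\le4e^{\beta_j}\|q\|_{(j)}$ for every $j\in[m]$ and every polynomial $q$.*

*Proof.* Write
$$H(z)=\sum_{i\in A}\frac{h_i}{z-t_i}=\frac{R(z)}{\prod_{i\in A}(z-t_i)}.$$
Since $\Phi h=0$, we have $H(z)=O(z^{-n-1})$ at infinity. Hence $\deg R\le|A|-n-1<k$. Factor $R(z)=R_0\prod_\zeta(z-\zeta)$ over $\mathbb C$, and define
$$R^+(t)=|R_0|\prod_\zeta(t+|\zeta|),\qquad e^{\beta_j}=\frac{t_jR^+(t_j)}{\prod_{i\in A}\max(t_i,t_j)},\qquad\xi_l=\sum_\zeta\log\frac{e^{l+1}+|\zeta|}{e^l+|\zeta|}.$$
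Each summand of $\xi_l$ lies in $[0,1]$ and is non-decreasing in $l$. This gives the stated bounds on $\xi_l$, and (i) is immediate.

For $j\in A$ we have $h_j=R(t_j)/\prod_{i\in A\setminus\{j\}}(t_j-t_i)$. By (7),
$$e^{\beta_j}\frac{|R(t_j)|}{R^+(t_j)}\le|h_j|\le4e^{\beta_j}.$$
A root $\zeta=0$ contributes nothing to $\log(R^+(t_j)/|R(t_j)|)$. A root $\zeta\ne0$ contributes at most $\log\coth(|j-\log|\zeta||/2)$. Omit one integer nearest to $\log|\zeta|$. The contributions of $\zeta$ at all other integers then total at most
$$2\sum_{l\ge0}\log\coth\frac{2l+1}4=4.24\ldots<5 .$$
Fewer than $k$ integers are omitted in all, and at fewer than $k$ of the others can the total over all roots exceed 5. Taking $X$ to be the union of these two sets proves (ii).

For (iii), substitute $z=t_j\omega$ and expand $zH(z)$ as a Laurent series on $1<|\omega|<e$. By the partial fraction form, the coefficient of $\omega^{-r}$ is $\sum_{i\le j}h_i(t_i/t_j)^r$ for every $r\ge0$.

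We bound this coefficient using the product form. The coefficient sequence of $zR(z)$ has $\ell_1$ norm at most $t_jR^+(t_j)$. For $i\ne j$, that of $1/(z-t_i)$ has $\ell_1$ norm $1/|t_j-t_i|$. If $j\in A$, that of the remaining factor $1/(z-t_j)$ has $\ell_\infty$ norm $1/t_j$. By (7), every coefficient of the product is at most $4e^{\beta_j}$ in modulus. Thus $|\sum_{i\le j}h_it_i^r|\le4e^{\beta_j}t_j^r$ for all $r\ge0$, which gives (iii). ∎

## C Proof of Theorem 3

Let $S=\operatorname{supp}x_0$, $h=x-x_0$ and $A=\operatorname{supp}h$. Then $n+1\le|A|\le n+k$, and $\|x\|_0\ge n+1-k>(n+1)/4$. So Lemma 1 applies to $x$ and Lemma 3 applies to $h$. The first assertion of the theorem is Lemma 1(ii).

By linear programming duality, it suffices to bound $\sum_jq(t_j)x_j$ by $C_0k$ for every real polynomial $q$ of degree below $n$ with $|q(t_j)|\le w_j$ for all $j$. Fix such a $q$, and write $q_j=q(t_j)$ and $c_j=\theta_j+\beta_j$. Since $w_j\le4e^{\theta_j}$,
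$$|q_jx_j|<4,\qquad|q_jh_j|\le16e^{c_j},\qquad\sum_jq_jh_j=0.\tag{13}$$

For $0\le l\le m$, let $D_l=\rho([1,l])-|A\cap[1,l]|+\xi_l$. As $s_l=\rho([1,l])-1$, Lemma 3 gives
$$c_{l+1}-c_l=D_l\ \ (1\le l<m),\qquad D_0\ge0\ge D_m,\qquad D_l-D_{l-1}\ge\rho_l-\mathbf 1_A(l).\tag{14}$$

Consider the maximal intervals in $[m]$ on which $c_j>7$. Call such an interval $I=[a,b]$ a *peak* if it meets $A$ and contains an index with $c_j>8$. Put $p_I=|A\cap I|\ge1$.

***Step 1: the peaks contain at most $9k$ elements of $A$.*** Maximality of $I$ and (14) give $D_{a-1}\ge0\ge D_b$. At least one of these inequalities is strict unless $I=[m]$. Summing the last inequality of (14) over $I$ yields
$$\rho(I)\le p_I,\tag{15}$$
with strict inequality unless $I=[m]$. In the strict case $\rho(I)<|I|$, so some index in $I$ has $\rho_j<1$. In either case Lemma 1(iii) gives $\mu(I)\le2p_I$.

Let $Z=S\cup X$, so $|Z|\le3k$. For $j\in(A\cap I)\setminus Z$ we have $x_j=h_j$ and $e^{\theta_j}|x_j|\ge e^{c_j-5}>3$. Hence $\mu_j>3$. It follows that $3(p_I-|Z\cap I|)\le2p_I$, that is, $p_I\le3|Z\cap I|$. The peaks are disjoint, so
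$$\sum_Ip_I\le9k.\tag{16}$$

***Step 2: Lemma 2 applies next to each peak.*** Let $I=[a,b]$ be a peak and put $d=p_I+1$. We claim that (10) holds at $j=a-1$ if $a>1$, and at $j=b+1$ if $b<m$. In each case use the window of $d$ indices that begins at the adjacent end of $I$ and runs into $I$. All terms $1-\rho_i$ are nonnegative. There are three cases.

- If $|I|\ge d$, the window lies in $I$. By (15), its sum is at least $d-p_I=1$.
- If $|I|<d$ and the opposite end of $I$ is an end of $[m]$, the window contains $0$ or $m+1$. That index contributes 1.
- Otherwise $|I|<d$, $a>1$ and $b<m$, and the window contains $I$. The sequence $c$ rises from $c_{a-1}\le7$ to above 8 in fewer than $d$ steps. So $D_l>1/d$ for some $l\in[a-1,b-1]$. By (14),
$$\sum_{i=l+1}^b(1-\rho_i)\ge D_l-D_b>\frac1d .$$

***Step 3: each peak contributes $O(p_I)$.*** Let $J_j=\sum_{i\le j}q_ih_i$, so that $J_0=J_m=0$. At the indices $j$ of Step 2 we have $c_j\le7$. Lemmas 2 and 3(iii) therefore give $|J_j|\le5600\,e^7d$ there.

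The sum $\sum_{j\in I}q_jh_j$ equals $J_b-J_{a-1}$, and $J_b=J_{b+1}-q_{b+1}h_{b+1}$ if $b<m$. Using (13) and $d\le2p_I$, we obtain
$$\Big|\sum_{j\in I}q_jh_j\Big|\le e^7(11200\,d+16)\le22416\,e^7p_I.\tag{17}$$

***Step 4: summation.*** Let $U$ be the union of the peaks. Since $x_j=h_j$ outside $S$ and $\sum_jq_jh_j=0$,
$$\sum_jq_jx_j=\sum_{j\in U\cup S}q_jx_j-\sum_{j\in U}q_jh_j-\sum_{j\in S\setminus U}q_jh_j.$$
The first sum has at most $10k$ nonzero terms by (16), each below 4 in modulus. The second is bounded by (16) and (17). A nonzero term of the third has $j\in A\setminus U$, and hence $c_j\le8$. Altogether,
$$\sum_jq_jx_j\le\left(40+9\cdot22416\,e^7+16e^8\right)k\le3\cdot10^8\,k.\qquad∎$$

## D Proof of Theorem 2

Take $C=2C_0$.

***Part (a).*** By Lemma 1, $g_*(x_0)=-\infty$. Every other feasible $x$ has at least $n+1-k$ nonzero entries, so $g_*(x)$ is finite and Lemma 1(i) applies.

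If $\|x\|_0>n$, choose a nonzero null vector $z$ supported within $\operatorname{supp}x$. For small $\varepsilon>0$, the linear terms in Lemma 1(i) at $x+\varepsilon z$ and $x-\varepsilon z$ cancel. Thus $g_*(x+\varepsilon z)+g_*(x-\varepsilon z)<2g_*(x)$.

If $\|x\|_0\le n$, let $x'$ solve the linear program in (6). Lemma 1(i), convexity of the weighted norm and Theorem 3 give
$$g_*((1-t)x+tx')\le g_*(x)-t\,\frac{n+1}2,\qquad0\le t\le1.\tag{18}$$
In neither case is $x$ a local minimizer.

***Part (b).*** The stopping rule holds at $x_0$ and at no other feasible point. Every iterate after the initial point has at most $n$ nonzero entries. By (18), each further step lowers $g_*$ by at least $(n+1)/2$.

It therefore suffices to show that the values of $g_*$ on feasible $x\ne x_0$ with $\|x\|_0\le n$ lie in at most $k$ intervals, each of length $O(mn^2)$.

Fix such an $x$, with support $T$. Let $h=x-x_0$ and $S=\operatorname{supp}x_0$. Since $h$ has more than $n$ nonzero entries, $S\not\subset T$. Put
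$$M=\max_{j\in S\setminus T}|x_{0,j}|,\qquad\Psi=4\sum_{j\in S}\log\left(1+\frac{|x_{0,j}|}M\right).$$
For fixed $x_0$, the pair $(M,\Psi)$ takes at most $k$ values. We show that
$$g_*(x)=\Psi+(n+1)\log M+O(mn^2).\tag{19}$$

For any set $B$ of $n$ indices, each Lagrange basis polynomial on $B$ is at most $e^{m(n-1)}$ in modulus at every node. Pairing these polynomials with the null vector $h$ gives
$$\|h\|_\infty\le e^{mn}\max_{j\notin B}|h_j|.$$
Taking $B\supset T$ shows that $\|h\|_\infty\le e^{mn}M$. Taking $B$ to index the $n$ largest entries shows that at least $n+1$ entries of $h$ have modulus at least $e^{-mn}M$. Consequently:

- outside $S$, all entries of $x$ have modulus at most $e^{mn}M$, and at least $n+1-k$ have modulus at least $e^{-mn}M$;
- $4\sum_{j\in S}\log(1+|x_j|/M)=\Psi+O(mn^2)$.

By Lemma 1(ii), we may restrict (5) to $\rho\ge0$. Then $|s_j|\le n$ and $|\theta_j-\theta_1|\le mn$. Writing $\theta_1=\tau-\log M$ and using $\|x\|_0\le n$, we get
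$$g_*(x)=(n+1)\log M+\inf_\tau Q(\tau)+O(mn^2),$$
where
$$Q(\tau)=4\sum_j\log\left(1+\frac{e^\tau|x_j|}M\right)-(n+1)\tau .$$

The two facts above give $Q(0)=\Psi+O(mn^2)$. For $\tau\ge0$, the terms in $S$ are no smaller than at $\tau=0$. The terms outside $S$ total at least $4(n+1-k)(\tau-mn)\ge(n+1)\tau-O(mn^2)$. For $\tau<0$, the terms in $S$ fall by at most $4k|\tau|\le(n+1)|\tau|$, and the others are nonnegative. Hence $Q(\tau)\ge\Psi-O(mn^2)$ for all $\tau$, which proves (19). ∎

## E Proof of Theorem 4

The argument combines a maximal-volume basis with a packing step like those used for $\ell_1$ minimization [7, 11].

Taking $x=0$ and $t=1$ shows that no nonzero null vector is $2k$-sparse. Thus $2k\le n$, and no column is zero.

Discard the coordinates at which every null vector vanishes. Their columns are independent, so at most $n$ are discarded. Some null vector is nonzero in all remaining coordinates. Let $r\le n$ be the rank of the remaining columns, and compute determinants in their span.

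For any $x$ and $\delta\in(0,1)$, all $x'$ near $x$ satisfy $|x'|\ge(1-\delta)|x|$ coordinatewise. Monotonicity and homogeneity therefore make $G$ lower semicontinuous. Since $G$ is positive on nonzero null vectors, the set of null vectors with $G(h)\le1$ is compact. Choose $h$ in this set and an $r$-element index set $B$ to maximize
$$V(h,B)=\left|\det[h_i\phi_i]_{i\in B}\right|.$$
The maximum is positive.

Let $\|\cdot\|$ be the maximum norm of coordinates in the basis $(h_i\phi_i)_{i\in B}$. Rescale columns and coefficients so that $\|\phi_j\|=1$ for all $j$. This preserves the hypotheses. Now $|h_i|=1$ on $B$, and maximality together with Cramer's rule gives $|h_j|\le1$ for all $j$.

Put $K=100n$, and suppose for contradiction that
$$\binom{m-2n}k>(2kK^2)^n.\tag{20}$$
Every sum of $k$ distinct columns outside $B$ has coordinates in $[-k,k]^r$. By (20), two of these sums lie in a common subcube of side $K^{-2}$. Their difference gives a nonzero $2k$-sparse vector $z$ with entries in $\{0,\pm1\}$, supported outside $B$. It satisfies $\Phi z=\Phi u$ for some $u$ supported in $B$ with $\|u\|_\infty\le K^{-2}$.

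Apply the hypothesis with $x=h+Ku$, $x_0=Kz$ and $t=3/(K+3)$. This gives
$$G(h+Ku+3z)\le\left(1+\frac3K\right)G(h+Ku)\le\left(1+\frac3K\right)\left(1+\frac1K\right).$$
The null vector $h'=h-3u+3z$ agrees with $h+Ku+3z$ outside $B$. Comparing their entries on $B$ yields
$$G(h')\le\frac{1+3K^{-2}}{1-K^{-1}}\left(1+\frac3K\right)\left(1+\frac1K\right)\le1+\frac6K.$$

Choose $j\in\operatorname{supp}z$, so that $|h'_j|\ge2$. Since $\|\phi_j\|=1$, the coordinate of $\phi_j$ at some $i\in B$ has modulus 1. Let $B'=(B\setminus\{i\})\cup\{j\}$. Then
$$V\!\left(\frac{h'}{G(h')},B'\right)\ge2\left(\frac{1-3K^{-2}}{1+6/K}\right)^nV(h,B)>V(h,B),$$
contradicting maximality.

Hence (20) fails, and $\binom{m-2n}k\le(10^4n^3)^n$ because $2k\le n$. If $m-2n\ge k$, the theorem follows from $\binom{m-2n}k\ge((m-2n)/k)^k$. Otherwise its left side is negative and there is nothing to prove. ∎
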